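\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\hy}{\hat{y}}
\newcommand{\hz}{\hat{z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\fatV}{\mathrm{fatV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Prediction from Thresholds, Binary Search,\\
and the Scale-sensitive Vapnik Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett and Long predict a $[0,1]$-valued function by combining binary
classifiers, one for each of a set of thresholds. They obtain expected error
$\gamma+d/m$, where $m$ is the sample size and $d$ is the scale-sensitive
Vapnik dimension at scale $\gamma$. We show how far this reduction can be
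improved. With $N$ thresholds fixed in advance, the best possible error, over
all ways of using the thresholded labels, is $\gamma+\Theta(\sqrt{d/(Nm)})$,
provided that $2/\gamma\le N\le m/d$ and $d\ge\ln N$. Thus coarse labels do
not raise the limiting error, but they slow the approach to it from $1/m$ to
$1/\sqrt m$, and error $\gamma+O(d/m)$ requires of the order of $m/d$ fixed
thresholds. With a random offset, $O(1/\gamma)$ thresholds suffice. We also
show that the binary search algorithm of 1998, whose analysis was withdrawn
in 2023, cannot be repaired: whichever classifiers it calls, it can lose a
factor of order $\log(m/d)$. Finally, we show that the largest possible
logarithm of the $\ell_1$ packing number at distance $\gamma+\alpha$ is
$\Theta(d/\alpha)$.
\end{abstract}

\section{Introduction}

In the prediction model of Haussler, Littlestone and Warmuth \cite{HLW}, as
extended to real values by Bartlett and Long \cite{BL}, a learner sees the
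values of an unknown member $f$ of a class $F$ at $m-1$ independent random
points. It then guesses the value at one more point, and pays its absolute
error. Bartlett and Long showed that expected error $\gamma+d/m$ can be
achieved, where $d=\fatV_F(\gamma)$ is the scale-sensitive Vapnik dimension of
Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}.

Their method is a reduction to classification. For a threshold $r$, a
classifier guesses whether $f(x)\ge r+\gamma$ or $f(x)\le r-\gamma$. (Related
reductions appear in \cite{LOZ,ACSZ}.) The 1998 paper combined these guesses
by binary search, and claimed error $\gamma+2d/m$. Aden-Ali, Cherapanamjeri,
Shetty and Zhivotovskiy found a gap in the proof. The correction of 2023
instead polls $N$ equally spaced thresholds, and has error at most
\begin{equation}\label{e:BL}
\gamma+\frac dm+\frac2N .
\end{equation}
It therefore uses about $m/d$ classifiers, where the search used about
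$\log(m/d)$. The lower bound in \cite{BL} is $\max\{\gamma,cd/m\}$. It does not
say whether fewer thresholds would do, or whether the original algorithm was
correct after all, and we know of no later work that does.

In this paper, we answer both questions. We first prove that any strategy that
sees the labels only through $N\le m/d$ fixed thresholds has worst-case error
at least
\[
\gamma+c\,(1+N\gamma)^{-12/d}\sqrt{\frac{d}{Nm}} .
\]
Nothing is assumed about how the thresholded labels are used. The factor
$(1+N\gamma)^{-12/d}$ is of constant order once $d\ge\ln N$. We then give a
strategy that, for $2/\gamma\le N\le m/d$, has error
\[
\gamma+O\left(\sqrt{\frac{d}{Nm}}\right).
\]
This improves on (\ref{e:BL}), since the cost of discretization now vanishes as
$m$ grows. The same cannot be deduced by running the agnostic learners of
\cite{Long,AMMSW} on rounded labels, since rounding adds a term of order $1/N$
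to their guarantees. Together, the two bounds show that a noise-free problem
acquires the slow rate $m^{-1/2}$ as soon as its labels are read to a fixed
precision, however fine. It matters that the thresholds are fixed: with one
random offset, $O(1/\gamma)$ of them give error $\gamma+2d/m$.

Next, we turn to binary search. For small $\gamma$, we show that the worst-case
error of the 1998 algorithm is
\[
\gamma+\Theta\left(\frac dm\log\frac md\right).
\]
The lower bound holds for every choice of classifiers, and even if each step of
the search may consult all thresholds of its own and earlier levels.

Bartlett and Long applied their prediction bound to packing. For a set $S$ of
vectors whose entries are multiples of $1/b$, their Lemma 10 gives
$\ln\cM(\epsilon,S)=O(\alpha^{-1}\fatV_S(\epsilon/2-\alpha)\log(b+1))$. The
recent work of Alon, Hanneke, Moran and Waknine \cite{AHMW}, with the
comparison of dimensions in \cite{ABCH}, gives
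$O(\alpha^{-1}\fatV_S(\epsilon-\alpha)\log^3(1/\alpha))$, but for covering
numbers, which can be smaller. We show that the right bound for packing is
$\Theta(\alpha^{-1}\fatV_S(\epsilon-\alpha))$. Here binary search turns out to
be the right tool.

\section{Definitions}

Throughout, $0<\gamma\le1/4$, and $d$, $m$ and $N$ are positive integers. The
letters $c$ and $C$ denote positive absolute constants, which may change from
line to line. We write $[n]=\{1,\ldots,n\}$. As in \cite{BL}, we do not discuss
measurability. The classes we construct have countable domains.

\subsection{The prediction model}

A \emph{strategy} maps $(x_1,y_1),\ldots,(x_{m-1},y_{m-1}),x_m$ to a prediction
$\hy\in[0,1]$. Its \emph{worst-case error} on $F\subseteq[0,1]^X$ is the
supremum of $\E|\hy-f(x_m)|$ over $f\in F$ and distributions $D$ on $X$, where
the $x_i$ are drawn independently from $D$ and $y_i=f(x_i)$. The strategy may
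depend on $F$.

\subsection{Thresholds and dimensions}

Let $\psi_r(y)$ be $1$ if $y\ge r+\gamma$, $0$ if $y\le r-\gamma$, and $\star$
otherwise. A bit $b$ is a \emph{mistake for $y$ at $r$} if $\psi_r(y)=1-b$. The
VC-dimension of a set of $\{0,\star,1\}$-valued functions is the largest number
of points on which they realize every pattern of $0$'s and $1$'s. Then
$\fatV_F(\gamma)$ is the maximum over $r$ of the VC-dimension of
$\psi_r(F)=\{\psi_r\circ f:f\in F\}$. Vectors are treated as functions of their
indices.

For a set $G$ of real-valued functions, let $V(G)$ be the largest number of
points on which, for some single $r$, members of $G$ realize every pattern of
the strict inequalities $g(x)>r$ and $g(x)<r$.

\subsection{Restricted strategies}

For a finite $R\subseteq[0,1]$, an \emph{$R$-strategy} is one whose output
depends on each label $y_i$ only through $(\psi_r(y_i))_{r\in R}$. It may depend
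on the points $x_i$ in any way. Let $\cL_R(F,m)$ be the infimum of the
worst-case errors of $R$-strategies.

A \emph{dyadic interval of depth $l$} is an interval
$[j2^{-l},(j+1)2^{-l}]\subseteq[0,1]$. Let $R_l=\{j2^{-l}:0<j<2^l\}$. A
\emph{bisection strategy} outputs $\sum_{l\ge1}b_l2^{-l}$, where the bit $b_l$
depends on each $y_i$ only through $(\psi_r(y_i))_{r\in R_l}$. The 1998
algorithm is a bisection strategy, and remains one if its classifiers are
replaced by any others.

\subsection{Packing}

For $v,v'\in[0,1]^n$, let $\ell_1(v,v')=\frac1n\sum_i|v_i-v'_i|$. For
$S\subseteq[0,1]^n$, let $\cM(\epsilon,S)$ be the largest size of a subset of
$S$ whose pairwise distances all exceed $\epsilon$.

\subsection{Two known results}

Our lower bounds are self-contained. Our upper bounds use the following lemmas.

\begin{lemma}[{\cite[Lemma 4]{BL}}]\label{l:BL}
Suppose $\fatV_F(\gamma)\le d$. For each $r$ there is a rule $B_r$ with the
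following property, for all $f\in F$ and all $D$. Given $k$ independent points
from $D$ labelled by $\psi_r\circ f$, and one more independent point $x$ from
$D$, it outputs a bit that is a mistake for $f(x)$ at $r$ with probability at
most $d/(k+1)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.4]{AHMW}}]\label{l:AHMW}
Suppose $G\subseteq\{0,\star,1\}^n$ has VC-dimension at most $d$, and
$0<\delta\le1/2$. There is a set $H\subseteq\{0,1\}^n$ with
$\ln|H|\le Cd\ln^2(1/\delta)$ such that for each $g\in G$, some $h\in H$
satisfies $|\{i:g_i\ne\star,\ g_i\ne h_i\}|\le\delta n$.
\end{lemma}

\section{A lower bound for fixed thresholds}

This section proves our main result. A single class is hard for all sets of
thresholds, so it does not help to choose them with knowledge of $F$ and $m$.

\begin{theorem}\label{t:lower}
For all $\gamma$ and $d$, there is a class $F$ with $\fatV_F(\gamma)\le d$ such
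that, for every set $R$ of $N$ thresholds and every $m\ge Nd$,
\[
\cL_R(F,m)\ge\gamma+c\,(1+N\gamma)^{-12/d}\sqrt{\frac{d}{Nm}} .
\]
\end{theorem}

Solving for $N$, we see that error $\gamma+O(d/m)$ requires
$N=\Omega((m/d)^{d/(d+24)})$. When $d\ge\ln m$, this is $\Omega(m/d)$, the
number used by the corrected algorithm.

The target will be a small hidden shift, of size $\eta\approx1/N$, plus noise of
size almost $\gamma$. The thresholds reveal the noise but not the shift. The
noise has a slight bias $\rho$ in the direction of the shift, which raises the
error at a shifted point by $\rho\eta$. However, a learner that guessed the
direction could gain $\rho\gamma$, which is much more. So it is not enough to
make the shift hard to learn. We must rule out even a very weak correlation
with it, while keeping the dimension at most $d$.

The first lemma lets us simulate noise inside a noise-free problem. For a set
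$G$ of functions from $X$ to $[\gamma,1-\gamma]$, let $G^\gamma$ consist of all
functions $f$ on $X\times\mathbb N$ for which some $g\in G$ satisfies
$|f(x,t)-g(x)|<\gamma$ for all $(x,t)$. In a \emph{noisy problem} for $G$, a
function $g$ is drawn once from a finitely supported distribution on $G$. Given
$g$, the $m$ examples are independent copies of $(x,\,g(x)+w\xi)$. Here $x$ has a
fixed distribution $D$, the number $w\in(0,\gamma)$ is fixed, and $\xi$ is a
random sign whose mean may depend on $g$ and $x$. The last label is to be
predicted.

\begin{lemma}\label{l:noise}
We have $\fatV_{G^\gamma}(\gamma)\le V(G)$. If every randomized $R$-strategy
has expected error at least $\ell$ in some noisy problem for $G$, then every
$R$-strategy has worst-case error at least $\ell$ on $G^\gamma$. The same holds
for bisection strategies.
\end{lemma}
{\bf Proof}: If $f(x,t)\ge r+\gamma$ then $g(x)>r$, and if $f(x,t)\le r-\gamma$
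then $g(x)<r$. This gives the first claim. For the others, draw $x$ from $D$ and
$t$ uniformly from $[M]$. Use the random target $f(x,t)=g(x)+w\xi_{x,t}$, where
the signs are independent given $g$ and have the prescribed means. With
probability at least $1-m^2/M$, the indices $t_1,\ldots,t_m$ are distinct. Given
any distinct indices, the examples have the law of the noisy problem, so the
indices serve only as a source of randomness. The error, averaged over targets,
is thus at least $(1-m^2/M)\ell$. Let $M\to\infty$. \qed

The next lemma supplies the shifts. For functions on a finite set $U$, write
$\ip{h}{h'}$ for the average of $h(u)h'(u)$. The construction is a signed version
of the usual random bipartite graph with no large complete bipartite subgraph.

\begin{lemma}\label{l:code}
For all $d$ and all $\kappa\ge1$, there are a finite set $U$, a finite list $H$
of functions from $U$ to $\{-1,0,1\}$ that is invariant under negation, and
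numbers $q\ge1$ and $0<\lambda\le d$, such that
\begin{itemize}
\item[(a)] $V(H)\le d$, and $\ip hh=1/q$ for all $h\in H$;
\item[(b)] $\E[\ip{h}{h'}^2]\,\sinh\lambda\le(2q\kappa)^{-2}$, for $h,h'$ drawn
independently and uniformly from $H$;
\item[(c)] $\sqrt\lambda/q\ge c\,\kappa^{-12/d}\sqrt d$.
\end{itemize}
\end{lemma}
{\bf Proof}: If $d=1$, let $U$ be a single point, $H=\{-1,1\}$, $q=1$ and
$\lambda=1/(8\kappa^2)$. Then (b) holds because $\sinh\lambda\le2\lambda$, and
(a) and (c) are immediate.

If $d\ge2$, set
\[
\lambda=d,\qquad n=\lceil16\kappa^2e^d\rceil,\qquad k=\lfloor d/2\rfloor+1,\qquad
q=\left\lceil(2n^2)^{1/(k-1)}\right\rceil .
\]
Since $k-1\ge d/3$, we have $q\le2(2n^2)^{3/d}\le C\kappa^{12/d}$, which gives
(c). Let $U=[n]\times[q]$, and choose $h_1,\ldots,h_n$ as follows. Independently
for all $s,i\in[n]$, give $h_s$ a uniformly random sign at one uniformly random
point of $\{i\}\times[q]$, and the value $0$ at the others. Let $H$ list
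$\pm h_1,\ldots,\pm h_n$. Clearly $\ip hh=1/q$.

For $s\ne s'$, the quantity $q\ip{h_s}{h_{s'}}$ is an average of $n$ independent
variables with mean zero and absolute value at most $1$, so its second moment is
at most $1/n$. Two draws from $H$ have the same index with probability $1/n$.
Hence the mean of $\E[\ip{h}{h'}^2]$ over the construction is at most
$2/(q^2n)$. With probability at least $1/2$ it is at most $4/(q^2n)$, and then
(b) holds by the choice of $n$.

The probability that some $k$ of the $h_s$ are all nonzero on some $k$ common
points is at most
\[
n^k(nq)^kq^{-k^2}=(n^2q^{1-k})^k\le2^{-k}\le1/4 .
\]
Fix an outcome in which this does not happen and (b) holds. Suppose $H$ realizes
every strict pattern on $d+1$ points at some $r$. By symmetry we may take
$r\ge0$, so a value above $r$ equals $1$. Fix $k$ of the points. There are
$2^{d+1-k}\ge2^{k-1}\ge k$ patterns that are above $r$ on all of them. The
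functions realizing these patterns have distinct indices, since $h_s$ and $-h_s$
cannot both equal $1$ at a point. This is a contradiction, so $V(H)\le d$. \qed

The last step of the next proof is the second moment method for bounding a
posterior mean; see, for example, \cite{BMVVX}.

\medskip\noindent{\bf Proof} (of Theorem~\ref{t:lower}): For each $N$, let
$\eta=1/(40N)$, and choose $5N$ disjoint \emph{windows}
$[a_j-\eta,a_j+\eta]$ inside $[1/4,3/4]$. Apply Lemma~\ref{l:code} with
$\kappa=1+\gamma/\eta$. Let $G_N$ consist of the functions
\[
g(j,u)=a_j+\eta h_j(u),\qquad h_1,\ldots,h_{5N}\in H,
\]
on $X_N=[5N]\times U$. If values on both sides of $r$ occur at $(j,u)$, then $r$
lies in window $j$. So $V(G_N)\le V(H)\le d$.

Fix one reference function in each $G_N$. On the disjoint union of the $X_N$,
let $G$ consist of the functions that equal a member of $G_N$ on one block $X_N$
and equal the reference functions on all other blocks. Suppose $G$ realizes
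every strict pattern on some points. One of these patterns disagrees with the
reference functions at every point, so the points lie in a single block. Thus
$V(G)\le d$. Let $F=G^\gamma$.

Now fix $R$ of size $N$, and $w\in(0,\gamma)$. At least $N$ windows of $G_N$
contain none of the $4N$ numbers $r\pm\gamma\pm w$ with $r\in R$. Select $N$ such
windows. Consider the noisy problem in which the $h_j$ are independent and
uniform on $H$, each point $(j,u)$ has $j$ uniform on the selected windows and
$u$ uniform on $U$, and the sign $\xi$ at $(j,u)$ has mean $\rho h_j(u)$, where
\[
\rho=\sqrt{\lambda N/m}\le1 .
\]
By the choice of windows, for $r\in R$ the value of
$\psi_r(a_j+\eta h_j(u)+w\xi)$ depends only on $j$ and $\xi$. So the output $\hy$
of a randomized $R$-strategy is a function of the triples
$(j_i,u_i,\xi_i)_{i<m}$, the test point $(j,u)$, and independent randomness.

Let $y=a_j+\eta h_j(u)+w\xi$ be the test label. Since $|y-a_j|\le\kappa\eta$, we
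may clip $\hy$ and assume that $\hy=a_j+\kappa\eta t$ with $|t|\le1$. Then
\begin{equation}\label{e:linear}
\E|y-\hy|\ge\E[\xi(y-\hy)]
=w+\frac{\rho\eta}{q}-\rho\kappa\eta\,\E[h_j(u)\,t].
\end{equation}

To bound the last term, condition on $j$ and on all $h_{j'}$ with $j'\ne j$. Let
$\E_0$ denote expectation when the training signs in window $j$ are unbiased.
Relative to this law, the data for $h_j=h$ have density
\[
L_h=\prod_{i<m:\ j_i=j}(1+\rho\xi_ih(u_i)).
\]
Each training point falls in window $j$ with probability $1/N$, so
$\E_0[L_hL_{h'}]=(1+\lambda\ip{h}{h'}/m)^{m-1}$. The coordinate $u$ of the test
point is independent of the training data. By the Cauchy--Schwarz inequality,
\[
\big(\E[h_j(u)\,t]\big)^2
\le\E_0\Big[\big(\E_h[h(u)L_h]\big)^2\Big]
=\E_{h,h'}\Big[\ip{h}{h'}\big(1+\lambda\ip{h}{h'}/m\big)^{m-1}\Big].
\]
The variable $\ip{h}{h'}$ is symmetric and lies in $[-1,1]$. So the right side
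equals
\[
\sum_{i\ \mathrm{odd}}\binom{m-1}{i}\left(\frac\lambda m\right)^i
\E[\ip{h}{h'}^{i+1}]
\le\E[\ip{h}{h'}^2]\,\sinh\lambda\le(2q\kappa)^{-2}.
\]
Substituting in (\ref{e:linear}) gives
\[
\E|y-\hy|\ge w+\frac{\rho\eta}{2q}=w+\frac{\sqrt\lambda}{80\,q\sqrt{Nm}} .
\]
Now apply Lemma~\ref{l:noise} and Lemma~\ref{l:code}(c), note that
$\kappa=1+40N\gamma$, and let $w\to\gamma$. \qed

The proof uses only that the labels are seen through a step function with at
most $2N$ jumps. It therefore applies to any fixed way of rounding them.

\section{Upper bounds for fixed and random thresholds}

In this section, $\fatV_F(\gamma)\le d$, $N\ge2/\gamma$, $\tau=1/(N+1)$, and
$R=\{\tau,2\tau,\ldots,N\tau\}$. Write $J_k=[k\tau,(k+1)\tau]$ for
$0\le k\le N$.

\begin{theorem}\label{t:upper}
For all $m$,
\[
\cL_R(F,m)\le\gamma+\frac{2d}{m}+C\sqrt{\frac{d}{Nm}} .
\]
\end{theorem}

If $N\le m/d$, then $d/m\le\sqrt{d/(Nm)}$. So Theorems~\ref{t:lower}
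and~\ref{t:upper} determine the excess over $\gamma$ to within a constant factor
when $d\ge\ln(1+N\gamma)$. For smaller $d$, they determine its dependence on $m$,
but we do not know whether the extra factor in Theorem~\ref{t:lower} is needed.

The next result shows that dithering \cite{Roberts} removes the slow rate.

\begin{theorem}\label{t:dither}
Let $\omega$ be uniform on $[0,1]$ and independent of the sample. There is a
strategy that uses only $R$ and the thresholds $(k+\omega)\tau$, $0\le k\le N$,
and has expected error at most $\gamma+2d/m$ for every $f\in F$ and every $D$.
\end{theorem}

Both strategies first select an interval $J_k$ by counting votes, as in the
correction of \cite{BL}. They then output one of its endpoints.

\begin{lemma}\label{l:interval}
Let $y\in[0,1]$.
\begin{itemize}
\item[(a)] Suppose that $s$ of the bits $b_r$, $r\in R$, are mistakes for $y$ at
their thresholds, and let $k=\sum_rb_r$. Then $\dist(y,J_k)\le\gamma+s\tau$.
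\item[(b)] Let $z$ be a bit that is $1$ if $y$ lies above $J_k$ and $0$ if $y$
lies below $J_k$, and let $r$ be uniform on $J_k$. Then for each bit $\hz$,
\[
|y-(k+\hz)\tau|\le\max\{\gamma,\dist(y,J_k)\}
+\tau\big(\mathbf 1[\hz\ne z]-\Pr_r[\psi_r(y)\ne z]\big).
\]
\end{itemize}
\end{lemma}
{\bf Proof}: For (a), suppose $y>(k+1+s)\tau+\gamma$. Then the first $k+1+s$
positive multiples of $\tau$ lie in $R$ and have $\psi_r(y)=1$. At least $k+1$ of
them have $b_r=1$, which is impossible. The other side is symmetric.

For (b), by the triangle inequality it suffices to show that
\[
|y-(k+z)\tau|+\tau\Pr_r[\psi_r(y)\ne z]\le\max\{\gamma,\dist(y,J_k)\}.
\]
If $y\in J_k$, the left side is at most $2\tau\le\gamma$. Otherwise, let
$\delta=\dist(y,J_k)$. The first term equals $\delta$. The second is the length
of the part of $J_k$ within $\gamma$ of $y$, which is at most
$\max\{0,\gamma-\delta\}$. \qed

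\noindent{\bf Proof} (of Theorem~\ref{t:dither}): Let $y=f(x_m)$. Let $k$ be the
sum of the outputs of the $B_r$ for $r\in R$. Let $\hz$ be the output of $B_r$ for
$r=(k+\omega)\tau$, and predict $(k+\hz)\tau$. By Lemmas~\ref{l:BL}
and~\ref{l:interval}(a),
\[
\E\max\{\gamma,\dist(y,J_k)\}\le\gamma+\tau Nd/m\le\gamma+d/m .
\]
Let $z=\mathbf 1[y>k\tau]$. Given the sample, $r$ is uniform on $J_k$. If
$\hz\ne z$, then either $\psi_r(y)\ne z$ or $\hz$ is a mistake at $r$. By a union
bound over the $N+1$ possible values of $k$, the latter has probability at most
$(N+1)d/m$. So the last term in Lemma~\ref{l:interval}(b) has mean at most
$d/m$. \qed

With fixed thresholds, the labels $\psi_r(y_i)$ for $r$ inside $J_k$ are not
available. But Lemma~\ref{l:interval}(b) does not ask us to learn
$\psi_r\circ f$. It only asks us to predict the visible bit $z$ about as well as
$\psi_r\circ f$ does, which is an agnostic problem. The next lemma solves it. Up
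to logarithmic factors, agnostic bounds of this kind are in \cite{AHHM}. The rule
is due to Cover \cite{Cover}, and the idea of removing the logarithms by chaining
the sets of Lemma~\ref{l:AHMW} is from \cite{AHMW}. We give a martingale proof
of the form we need.

\begin{lemma}\label{l:online}
Let $G\subseteq\{0,\star,1\}^n$ be nonempty, with VC-dimension at most $d$. There
is a randomized rule that predicts each bit of any sequence $z_1,\ldots,z_n$ from
its predecessors, with expected number of errors at most
\[
\min_{g\in G}|\{i:g_i\ne z_i\}|+C\sqrt{dn}.
\]
\end{lemma}
{\bf Proof}: We may assume $d\le n$. Write bits as $\pm1$, let $\phi(z)$ be the
minimum above, and let $\sigma$ be uniform on $\{-1,1\}^n$. Put
$\phi_i=\E\,\phi(z_1,\ldots,z_i,\sigma_{i+1},\ldots,\sigma_n)$. Changing one bit
changes $\phi$ by at most $1$. So the two possible values of
$\phi_i-\phi_{i-1}$, given $z_1,\ldots,z_{i-1}$, are opposite and lie in
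$[-1/2,1/2]$. We can therefore predict $z_i$ with error probability exactly
$1/2+\phi_i-\phi_{i-1}$. The expected number of errors is then
$\phi(z)+n/2-\E\phi(\sigma)$.

Let $g$ attain the minimum for $\sigma$, let $\iota$ be an independent uniform
index, and put $Y=\sigma_\iota\mathbf 1[g_\iota=\sigma_\iota]$. Since
$\E|Y|=1-\E\phi(\sigma)/n$, it remains to show that
$\E|Y|\le1/2+C\sqrt{d/n}$.

Let $T=\lceil\log_2(2n/d)\rceil$. For $j\in[T]$, let $h^j$ approximate $g$ as in
Lemma~\ref{l:AHMW} with $\delta=2^{-j}$, and put $s_j=h^j_\iota$. Then
\begin{equation}\label{e:approx}
\E[\,|Y|-s_jY\,]=2\Pr[s_jY=-1]\le2^{1-j}.
\end{equation}
For $0\le j\le T$, let $\mu_j$ and $u_j$ be the conditional expectations of
$\sigma_\iota$ and $Y$ given $\iota,h^1,\ldots,h^j$. These are martingales, and
$\mu_0=0$. The $\sigma_i$ are independent, so their mutual informations with
$(h^1,\ldots,h^j)$ sum to at most its entropy, which is at most $Cdj^3$.
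Pinsker's inequality then gives
\begin{equation}\label{e:mu}
\E\mu_j^2\le Cdj^3/n .
\end{equation}

Let $v=s_Tu_T$ and $W=\E(v-1/2)^2=\E(u_T-s_T/2)^2$. Since
$2s_TY\le1+s_T\sigma_\iota$, the quantity $s_T\mu_T-2v+1$ lies in $[0,4]$.
Multiplying it by $v$ gives
\[
\mu_Tu_T-2(v-1/2)^2-(v-1/2)\ge-4\max\{0,-v\}.
\]
Also $\E\max\{0,-v\}\le\Pr[s_TY=-1]$. Taking expectations and using
(\ref{e:approx}),
\begin{equation}\label{e:key}
\E|Y|-1/2\le\E[\mu_Tu_T]-2W+6\cdot2^{-T}.
\end{equation}

Conditional expectation is an orthogonal projection, so for $j\in[T]$,
\[
\E(u_T-u_j)^2\le\E(u_T-s_j/2)^2=W+\E[(s_T-s_j)Y]\le W+2^{1-j}.
\]
The resulting bound also holds for $j=0$, since $|Y|\le1$. Hence
$\E(u_j-u_{j-1})^2\le W+2^{2-j}$. By (\ref{e:mu}) and the Cauchy--Schwarz
inequality,
\begin{align*}
\E[\mu_Tu_T]&=\sum_{j=1}^T\E[(\mu_j-\mu_{j-1})(u_j-u_{j-1})]\\
&\le C\sqrt{d/n}\,\big(1+T^{5/2}\sqrt W\big)
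\le C\sqrt{d/n}+CT^5d/n+2W .
\end{align*}
Both $T^5d/n$ and $2^{-T}$ are $O(\sqrt{d/n})$, so (\ref{e:key}) gives the
required bound. \qed

\noindent{\bf Proof} (of Theorem~\ref{t:upper}): Train the rules $B_r$, $r\in R$,
on the first $\lfloor m/2\rfloor$ examples, and let $k(x)$ be the sum of their
outputs at $x$. By Lemmas~\ref{l:BL} and~\ref{l:interval}(a),
\begin{equation}\label{e:stage1}
\E\max\{\gamma,\dist(f(x_m),J_{k(x_m)})\}\le\gamma+2d/m .
\end{equation}

Each $J_k$ contains a point $r+\gamma$ with $r\in R$ if $k\tau\ge\gamma$, and a
point $r-\gamma$ with $r\in R$ otherwise. Comparing a label with this point gives
a bit $z$ as in Lemma~\ref{l:interval}(b), and an $R$-strategy can make the
comparison. Attach such a bit to each of the remaining
$n=\lceil m/2\rceil$ points $x$, using $J_{k(x)}$. Only the bit of the test point
is unknown.

Move the test point to a uniformly random position among these $n$ points, and
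draw $\omega$ uniformly from $[0,1]$. For each $k$, run the rule of
Lemma~\ref{l:online} on the bits of the $n_k$ points with $k(x)=k$, taking $G$ to
be the restriction of $\psi_{(k+\omega)\tau}(F)$ to those points. This requires
knowledge of $F$, but no labels at the threshold $(k+\omega)\tau$. Let $\hz$ be the
prediction made at the test point, which uses only earlier bits, and output
$(k(x_m)+\hz)\tau$.

Given the first $\lfloor m/2\rfloor$ examples, the reordered points are
independent draws from $D$, and are independent of the position of the test
point. So $\Pr[\hz\ne z]$ is $1/n$ times the expected total number of errors in
the complete runs. Comparing each run with $\psi_{(k+\omega)\tau}\circ f$, and
writing $r=(k(x_m)+\omega)\tau$, we get
\[
\Pr[\hz\ne z]-\Pr[\psi_r(f(x_m))\ne z]
\le\frac Cn\,\E\sum_{k=0}^N\sqrt{dn_k}\le C\sqrt{\frac{d(N+1)}{n}} .
\]
Multiply by $\tau$, and combine with (\ref{e:stage1}) and
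Lemma~\ref{l:interval}(b). Finally, replace the output by its average over the
internal randomness. By convexity, this does not increase the error. \qed

\section{Binary search}

We now show that the gap in the 1998 proof reflects a real defect of the
algorithm.

\begin{theorem}\label{t:search}
Let $m\ge d$. There is a class $F$ with $\fatV_F(\gamma)\le d$ on which every
bisection strategy has worst-case error at least
\[
\gamma+\frac{d}{44m}
\left\lfloor\log_2\min\left\{\sqrt{\frac md},\ \frac1{4\gamma}\right\}\right\rfloor .
\]
On every class with $\fatV_F(\gamma)\le d$, binary search with the rules $B_r$ has
worst-case error at most
\[
\gamma+\frac{d}{2m}\left(\log_2\frac md+3\right).
\]
\end{theorem}

The two excesses over $\gamma$ have the same order when $m\ge4d$ and
$\gamma\le\sqrt{d/m}/4$. We do not determine the order for fixed $\gamma$ as
$m\to\infty$. The upper bound uses the following lemma, which we need again in
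the next section.

\begin{lemma}\label{l:bisect}
Let $y\in I_0=[0,1]$. For $0\le l<L$, let $I_{l+1}$ be the upper or lower half of
$I_l$ according as a given bit is $1$ or $0$. Let $M$ be the set of $l$ for which
this bit is a mistake for $y$ at the midpoint of $I_l$. Then
\[
\dist(y,I_L)\le\gamma+\sum_{l\in M}2^{-l-1}.
\]
\end{lemma}
{\bf Proof}: Step $l$ increases the distance by at most $2^{-l-1}$. If it
increases the distance without a mistake, then $y$ is within $\gamma$ of the
midpoint, which belongs to $I_{l+1}$. \qed

For the lower bound, we hide a fresh bit at every node of the search tree. The
bits along a path are encoded as the digits of a single number, so that together
they contribute only $1$ to the dimension.

\medskip\noindent{\bf Proof} (of Theorem~\ref{t:search}): There are $2^l$ possible
thresholds at step $l$, so a mistake occurs there with probability at most
$2^ld/m$. By Lemma~\ref{l:bisect}, the error of binary search is at most
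$\gamma+Ld/(2m)+2^{-L}$ for every $L$. Taking $L=\lceil\log_2(m/d)\rceil$ gives
the upper bound.

For the lower bound, let $L$ be the integer part in the statement. The domain
consists of a point $x_0$ and all triples $(j,I,p)$, where $j\in[d]$, $I$ is a
dyadic interval of some depth $l<L$, and $p\in\{0,1\}^l$. There are at most
$d4^L\le m$ triples, and each $I$ has length $|I|\ge8\gamma$. Write $r_I$ for the
midpoint of $I$.

Let $\theta$ assign a bit $\theta_{j,I}$ to each pair $(j,I)$. Let
$\theta[j,I]\in\{0,1\}^{l+1}$ list the bits $\theta_{j,I'}$ for the dyadic
intervals $I'\supseteq I$, longest first. Define $g_\theta(x_0)=1/2$ and
\[
g_\theta(j,I,p)=
\begin{cases}
r_I+|I|/4&\text{if $\theta[j,I]\ge(p,1)$ in lexicographic order,}\\
r_I-|I|/4&\text{otherwise.}
\end{cases}
\]
Let $G$ be the set of all $g_\theta$. If values on both sides of $r$ occur at
$(j,I,p)$, then $r$ is interior to $I$. Two such triples with the same $j$ have
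nested intervals $I\supseteq I'$. At each of them, being above $r$ means that
$\theta[j,I']$ lies in a certain final segment of the lexicographic order. One of
these conditions implies the other, so some pattern is missing on the pair.
Hence $V(G)\le d$. Let $F=G^\gamma$.

Consider the noisy problem in which $\theta$ is uniform, each triple has
probability $1/m$, the remaining mass is on $x_0$, and the signs are unbiased.
Averaging over the last sign shows that the expected error is
\begin{equation}\label{e:flat}
\E\max\{w,\ |\hy-g_\theta(x_m)|\}.
\end{equation}

Fix $j$, and $I$ of depth $l$. Condition on all bits of $\theta$ except
$\theta_{j,I}$. Let $p$ consist of the first $l$ bits of $\theta[j,I]$, and let
$x^*=(j,I,p)$. Then $g_\theta(x^*)>r_I$ exactly when $\theta_{j,I}=1$. No other
triple of depth at most $l$ has a value that depends on $\theta_{j,I}$. For a
triple whose interval $I'$ has depth greater than $l$, the label lies in $I'$ at
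distance at least $|I'|/4-w>\gamma$ from its endpoints. No member of $R_{l+1}$ is
interior to $I'$, so for $r\in R_{l+1}$ the value of $\psi_r$ on this label does
not depend on $\theta$.

Let $E_{j,I}$ be the event that $x_m=x^*$ and no earlier point equals $x^*$. It
has probability $(1-1/m)^{m-1}/m\ge1/(em)$. Given this event, $\theta_{j,I}$ is
uniform and independent of the first $l+1$ bits of a bisection strategy. Those
bits confine $\hy$ to one of $[0,r_I]$ and $[r_I,1]$. So with conditional
probability at least $1/2$,
\[
|\hy-g_\theta(x_m)|\ge|I|/4\ge w+|I|/8 .
\]
The events $E_{j,I}$ are disjoint, and the intervals of each depth have total
length $1$. Thus (\ref{e:flat}) is at least $w+dL/(16em)$. Apply
Lemma~\ref{l:noise}, and let $w\to\gamma$. \qed

\section{Packing numbers}

Small shifts under large noise also limit the packing bound of \cite{BL}. We show
that its scale can be doubled and its logarithm removed, and that the resulting
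bound is tight.

\begin{theorem}\label{t:pack}
Let $0<\alpha<\epsilon\le1/10$. Over all $n$ and all $S\subseteq[0,1]^n$ with
$\fatV_S(\epsilon-\alpha)\le d$, the supremum of $\ln\cM(\epsilon,S)$ lies between
$cd/\alpha$ and $Cd/\alpha$.
\end{theorem}

Letting $\alpha\to0$ shows that no bound in terms of $\fatV_S(\epsilon)$ and
$\epsilon$ alone is possible. When the dimension is measured at a sufficiently
small constant multiple of $\epsilon$, bounds free of logarithms go back to
Rudelson and Vershynin \cite{RV}. Real-valued covers are built by iterating binary
ones in \cite{AMMSW,AHMW}. We add a schedule of error rates, and Plotkin's
averaging argument from coding theory.

\medskip\noindent{\bf Proof}: Let $\gamma=\epsilon-\alpha$. For the upper bound,
choose $L$ with $\alpha/8<2^{-L}\le\alpha/4$. A \emph{state} at stage $l$ assigns a
dyadic interval of depth $l$ to each coordinate. There is one state at stage $0$.
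To form the successors of a state at stage $l$, consider each interval $I$ that it
uses, with midpoint $r$. Apply Lemma~\ref{l:AHMW} with $\delta=4^{l-L}$ to the
restriction of $\psi_r(S)$ to the coordinates assigned $I$. Choose one binary
vector from each of the resulting sets, and halve the intervals accordingly. The
logarithm of the number of states reached at stage $L$ is at most
\[
Cd\sum_{l<L}2^l(L-l)^2\le Cd/\alpha .
\]

For each $v\in S$, the choices can be made so that, at stage $l$, the bit is a
mistake for $v_i$ on at most a $4^{l-L}$ fraction of the coordinates $i$. Assign
$v$ to the resulting final state, and let $a_i$ be the midpoint of its $i$th
interval. By Lemma~\ref{l:bisect}, clipping each $v_i$ to
$[a_i-\gamma,a_i+\gamma]$ moves $v$ in $\ell_1$ by at most
\[
2^{-L-1}+\sum_{l<L}4^{l-L}2^{-l-1}\le2^{-L}\le\alpha/4 .
\]

Suppose $t$ vectors with pairwise distances above $\epsilon$ are assigned to one
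state. After clipping, their pairwise distances exceed $\gamma+\alpha/2$. Two
independent draws from a distribution function $\Phi$ supported on an interval of
length $2\gamma$ have mean distance $2\int\Phi(1-\Phi)\le\gamma$. Applying this to
each coordinate gives $(1-1/t)(\gamma+\alpha/2)\le\gamma$, so
$t\le2\epsilon/\alpha$. The upper bound follows.

For the lower bound, let $\eta=5\alpha$. Choose
$K=\lfloor(1-2\gamma)/(2\eta)\rfloor\ge c/\alpha$ disjoint open intervals
$(a_j-\eta,a_j+\eta)$ inside $[\gamma,1-\gamma]$. On $X=[K]\times[d]$, let
$g_b(j,u)=a_j+\eta b(j,u)$ for $b\in\{-1,1\}^X$. A threshold lies in at most one of
the intervals, so this class has $V\le d$. Greedy selection and Hoeffding's
inequality give a set $P$ of at least $e^{Kd/8}$ vectors $b$, any two of which
differ on at least a quarter of $X$.

For $w\in(0,\gamma)$, let $S$ consist of the vectors
\[
v_b(x,\xi)=g_b(x)+w\xi_b\qquad(b\in P),
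\]
with coordinates $(x,\xi)\in X\times\{-1,1\}^P$. By Lemma~\ref{l:noise},
$\fatV_S(\gamma)\le d$. For $b\ne b'$, writing $\Delta=|g_b(x)-g_{b'}(x)|$, the
average of $|v_b(x,\xi)-v_{b'}(x,\xi)|$ over $\xi$ is
$\Delta/2+\max\{\Delta/2,w\}$. Hence $\ell_1(v_b,v_{b'})\ge w+\eta/4$, which exceeds
$\epsilon$ when $w$ is close enough to $\gamma$. \qed

\end{document}
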